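# ON CONDITIONAL INDEPENDENCE STRUCTURES OF FOUR JOINTLY REGULAR GAUSSIAN VECTORS

Claude

*Autonomous unpublished manuscript*

The classification of the conditional independence structures of four jointly regular Gaussian variables, due to Lněnička and Matúš, is extended to four jointly regular Gaussian vectors. For every prescribed quadruple of dimensions, the structures that occur are characterized by an explicit list of implications, and counted. Their number grows from 629 in the scalar case to 1422. Each structure has a least quadruple of dimensions in which it occurs, with entries at most three. Exactly 48 of the structures are not intersections of scalar ones.

*Keywords:* multivariate Gaussian distribution, block matrices, Schur complement, conditional independence, probabilistic representability, gaussoids, compositional graphoids

*AMS Subject Classification:* 60E05, 62H05, 15B48

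## 1. INTRODUCTION

The conditional independence (*CI*) structures of regular Gaussian distributions admit no finite axiomatization [9], and complete lists are known only for few variables. Lněnička and Matúš [6] settled the case of four real variables: there are 629 structures, namely the gaussoids that obey five further implications. Šimeček extended the list to singular covariance matrices [10]. Drton and Xiao [5] enumerated the intersections of the 629 structures. The later theory of gaussoids [1, 2, 3, 4] also deals with real-valued variables. For four discrete variables, the structures are known when the numbers of values are unrestricted [7] and when all variables are binary [11].

A *CI* statement, however, usually concerns groups of variables. This paper treats four disjoint subvectors, of given lengths $d_1,\dots,d_4$, of a regular Gaussian vector. The scalar theory does not carry over. Weak transitivity, one of the gaussoid axioms, fails. Stacking independent scalar representations produces all the intersections from [5], but these turn out not to exhaust the possibilities. Singular distributions and more than four subvectors are not classified here.

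The main result, Theorem 2 in Section 5, describes the representable structures for every quadruple $(d_1,\dots,d_4)$. The main theorem of [6] is its case $(1,1,1,1)$, and is used in the proof. Infinite lengths are allowed if the covariance operator is bounded and boundedly invertible. The number of structures is found as a function of the lengths in Corollary 1, and those that are not intersections of scalar ones are identified in Corollary 2. Section 2 prepares a symmetry that shortens the case analysis, and Section 3 constructs representations from graphs. In Section 4 the candidates beyond the gaussoids are reduced to 23 types. No computer calculation is needed.

## 2. CONDITIONAL INDEPENDENCE AMONG GAUSSIAN SUBVECTORS

The notation follows [6]. For a finite set $N$, unions are denoted by juxtaposition and elements are identified with singletons. A *couple* $(ij|K)$ consists of a two-element set $ij\subseteq N$, called its *pair*, and a set $K\subseteq N\setminus ij$. A *relation* over $N$ is a set of couples.

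Let $d=(d_i)_{i\in N}$ with $d_i\in\{1,2,\dots,\infty\}$, and let $H_i=\mathbb R^{d_i}$, understood as $\ell^2$ if $d_i=\infty$. A *$d$-matrix* is an array $A=(A_{i,j})_{i,j\in N}$ of bounded linear maps $A_{i,j}\colon H_j\to H_i$ with $A_{j,i}=A_{i,j}^T$. It is *positive definite* if $A\ge cI$ for some $c>0$, where $I$ is the identity. Its submatrices are denoted by $A_{J,M}$, with $A_K=A_{K,K}$, and
$$A_{J,M|K}=A_{J,M}-A_{J,K}A_K^{-1}A_{K,M}.$$

Jointly Gaussian vectors $\xi_i$ of lengths $d_i$ are *jointly regular* if their covariance $A$ is a positive definite $d$-matrix. Then $A_{i,j|K}$ is the conditional covariance of $\xi_i$ and $\xi_j$ given $(\xi_k)_{k\in K}$, and it vanishes exactly when the corresponding *CI* statement holds. Accordingly, a relation is called *$d$-representable* if it equals
$$\langle\!\langle A\rangle\!\rangle=\{(ij|K): A_{i,j|K}=0\}$$
for a positive definite $d$-matrix $A$. Appending independent coordinates shows that it is then $d'$-representable for all $d'\ge d$. The scalar case is $d=\mathbf 1=(1,\dots,1)$.

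For distinct $i,j,k$ and $L\subseteq N\setminus ijk$, the set $\{(ij|L),(ij|kL)\}$ is called a *twin*. A *belt*, a term taken from [4], is a union of two twins of the form
$$[i;jk|L]=\{(ij|L),(ij|kL)\}\cup\{(ik|L),(ik|jL)\}.$$

**Definition 1.** A relation $\mathcal L$ is a *semigaussoid* if it contains a belt as soon as it intersects both twins of that belt. A semigaussoid $\mathcal L$ is a *gaussoid* if every twin contained in $\mathcal L$ is a part of a belt contained in $\mathcal L$.

These are reformulations of the definitions in [5] and [6]. Semigaussoids are also known as compositional graphoids.

For $Z\subseteq N$, the *swap* of $\mathcal L$ at $Z$ is
$$\mathcal L^Z=\{(ij\,|\,K\mathbin{\triangle}(Z\setminus ij)):(ij|K)\in\mathcal L\},$$
where $\triangle$ is the symmetric difference. Two relations are *isomorphic* if one arises from the other by a permutation of $N$, and *equivalent* if by a swap and a permutation. Swaps map twins to twins and belts to belts, so they preserve both classes of Definition 1.

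Swaps do not preserve representability, but they can be traded for signs. Let $\sigma_i=-1$ for $i\in Z$ and $\sigma_i=1$ otherwise. A $d$-matrix $A$ is *$Z$-definite* if $-A_Z$ and $A_{N\setminus Z}$ are positive definite. Every $A_K$ is then invertible, because the Schur complement of $A_{K\setminus Z}$ in $A_K$ is negative definite. Hence every $A_{k,k|L}$ with $k\notin L$ is invertible, and the usual recursion
$$A_{i,j|kL}=A_{i,j|L}-A_{i,k|L}\,A_{k,k|L}^{-1}\,A_{k,j|L}\tag{1}$$
holds, also for $i=j$. An invertible block diagonal congruence does not change $\langle\!\langle A\rangle\!\rangle$. Thus $A$ can be *normalized* to have $A_{i,i}=\sigma_iI$.

**Lemma 1.** For any $Z\subseteq N$, a relation $\mathcal L$ is $d$-representable if and only if $\mathcal L^Z=\langle\!\langle B\rangle\!\rangle$ for a $Z$-definite $d$-matrix $B$.

*Proof.* With $M=N\setminus Z$, the formulas
$$B_Z=-A_Z^{-1},\qquad B_{Z,M}=A_Z^{-1}A_{Z,M},\qquad B_M=A_{M,M|Z}$$
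define a bijection between the positive definite $A$ and the $Z$-definite $B$. It suffices to show $\langle\!\langle B\rangle\!\rangle=\langle\!\langle A\rangle\!\rangle^Z$.

Consider the solutions of $y=Ax$ subject to $y_k=0$ for $k\in K$ and $x_k=0$ for $k\notin ijK$. Their parts $((x_i,y_i),(x_j,y_j))$ form the graph of $A_{ij,ij|K}$. This graph is the Cartesian product of a subspace of $H_i^2$ and a subspace of $H_j^2$ if and only if $A_{i,j|K}=0$.

Replacing $(x_k,y_k)$ by $(y_k,-x_k)$ for $k\in Z$ turns the solutions of $y=Ax$ into those of $y=Bx$. It interchanges the two kinds of constraints at $k\in Z\setminus ij$ and preserves Cartesian products. The assertion follows. $\square$

**Remark 1.** The swaps were introduced for gaussoids in [3]. The scalar form of Lemma 1 is found in [1]. So is the idea, used below, of representing all swaps of a relation by matrices close to the diagonal matrices of signs.

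The next lemma is well known for positive definite matrices.

**Lemma 2.** If $A$ is $Z$-definite then $\langle\!\langle A\rangle\!\rangle$ is a semigaussoid.

*Proof.* Let $\langle\!\langle A\rangle\!\rangle$ intersect both twins of $[i;jk|L]$. If $A_{i,j|L}$ or $A_{i,k|L}$ vanishes then (1) gives the whole belt. In the remaining case $A_{i,j|kL}$ and $A_{i,k|jL}$ vanish. Eliminating $A_{i,k|L}$ from the two instances of (1) yields $A_{i,j|L}A_{j,j|L}^{-1}A_{j,j|kL}=0$, so $A_{i,j|L}=0$ again. $\square$

Over $N=\{1,2,3,4\}$, consider the following implications, required for all orderings $i,j,k,l$ of $N$:
$$\{(ij|\emptyset),(kl|\emptyset),(ik|jl),(jl|ik)\}\subseteq\mathcal L\ \Rightarrow\ (ik|\emptyset)\in\mathcal L,\tag{2}$$
$$\{(ij|\emptyset),(kl|i),(kl|j),(ij|kl)\}\subseteq\mathcal L\ \Rightarrow\ (kl|\emptyset)\in\mathcal L,\tag{3}$$
$$\{(ij|\emptyset),(jl|k),(kl|i),(ik|jl)\}\subseteq\mathcal L\ \Rightarrow\ (ik|\emptyset)\in\mathcal L,\tag{4}$$
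$$\{(ij|k),(ik|l),(il|j)\}\subseteq\mathcal L\ \Rightarrow\ (ij|\emptyset)\in\mathcal L,\tag{5}$$
$$\{(ij|k),(ik|l),(jl|i),(kl|j)\}\subseteq\mathcal L\ \Rightarrow\ (ij|\emptyset)\in\mathcal L.\tag{6}$$

**Proposition 1** ([6, Theorem 3, Corollary 5, Remark 6]). A relation over a four-element set is $\mathbf 1$-representable if and only if it is a gaussoid satisfying (2)–(6). Equivalently, it is a gaussoid isomorphic to none of the five sets of premises. There are 629 such relations.

## 3. REPRESENTATIONS BY PARTITIONED GRAPHS

Let $G$ be a finite simple graph whose vertex set is partitioned into nonempty classes $V_i$, $i\in N$, and let $V_K=\bigcup_{k\in K}V_k$. Denote by $\mathcal D(G)$ the set of couples $(ij|K)$ such that no path from $V_i$ to $V_j$ has all its inner vertices in $V_K$. The following is a signed block version of [6, Corollary 2].

**Lemma 3.** If $d_i=|V_i|$ for $i\in N$, then every swap of $\mathcal D(G)$ is $d$-representable.

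*Proof.* Fix $Z$. Let $A$ be the symmetric matrix indexed by the vertices that has the diagonal entries $\sigma_i$ on $V_i$, a separate indeterminate at each edge, and zeros elsewhere. For $u\in V_i$ and $v\in V_j$, the $(u,v)$-entry of $A_{i,j|K}$ equals $\pm p/\det A_K$. Here $p$ is the minor with the rows $uV_K$ and the columns $vV_K$.

Suppose no path from $u$ to $v$ has its inner vertices in $V_K$. Then the submatrix on $uvV_K$ is block diagonal, with $u$ and $v$ in different blocks, and the entry vanishes. If such a path exists, put the indeterminates off the path equal to zero. Then $\pm p$ becomes the product of the indeterminates on the path, so $p$ is a nonzero polynomial.

Substitute small real numbers at which none of these finitely many nonzero polynomials vanishes. The resulting matrix is $Z$-definite and $\langle\!\langle A\rangle\!\rangle=\mathcal D(G)$. By Lemma 1, $\mathcal D(G)^Z$ is $d$-representable. $\square$

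## 4. THE SEMIGAUSSOIDS OVER A FOUR-ELEMENT SET

In the rest of the paper $N=\{1,2,3,4\}$. By Lemma 3 and Proposition 1, $\mathcal D(G)$ is a gaussoid when all classes are singletons.

A relation $\mathcal L$ is given by its six *lists* $\mathcal L_{ij}=\{K:(ij|K)\in\mathcal L\}$. Table 1 defines relations $\mathcal M_1,\dots,\mathcal M_{23}$ by their nonempty lists, where "all" stands for all four sets. It also assigns to each of them a quadruple $d^t$ and a number $m_t$, used in Section 5.

Where a graph $G$ is shown, its edges are those of the displayed walks, and $V_i$ consists of the vertices $i,i',i''$ that occur. One reads off that $|V_i|=d^t_i$ and $\mathcal D(G)=\mathcal M_t$.

**Table 1.**

| $t$ | lists of $\mathcal M_t$ | $d^t$ | graph | $m_t$ |
|---|---|---|---|---|
| 1 | 12: ∅, 3 | 1121 | 1–3–4–1, 2–3′–4–2 | 24 |
| 2 | 12: ∅, 3, 4 | 1122 | 4′–1–3–4–2–3′ | 24 |
| 3 | 12: all | 1122 | 1–3–4–1, 3′–2–4′ | 6 |
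| 4 | 12: ∅, 3; 34: ∅ | 1121 | 3–1–4–2–3′ | 96 |
| 5 | 12: all; 34: ∅ | 1122 | 3–1–4, 3′–2–4′ | 24 |
| 6 | 12: ∅, 3; 34: ∅, 1 | 2121 | 1–4–2–3, 1′–3′ | 48 |
| 7 | 12: all; 34: ∅, 1 | 2122 | 3–2–4, 1–3′, 1′–4′ | 24 |
| 8 | 12, 34: all | 2222 | 1–3, 1′–4, 2–3′, 2′–4′ | 3 |
| 9 | 12: ∅, 3; 13: 4 | 1121 | | 96 |
| 10 | 12: ∅, 3; 13: 4, 24 | 1222 | | 24 |
| 11 | 12, 13, 14, 23: all | 1112 | 1, 2–4, 3–4′ | 12 |
| 12 | 12: all; 13: ∅, 2; 24: ∅, 1 | 1122 | 1–4–3, 4′–3′–2 | 48 |
| 13 | 12, 13: all; 24: ∅, 1 | 1112 | 1–4, 4′–3–2 | 48 |
| 14 | 12, 13, 24: all | 1122 | 1–4, 4′–3, 3′–2 | 12 |
| 15 | 12: ∅, 3, 4; 13: ∅, 2; 23: ∅, 1 | 1112 | 1–4–3–4′–2 | 48 |
| 16 | 12: all; 13: ∅, 2; 23: ∅, 1 | 1122 | 1–4–3, 2–4′–3′ | 24 |
| 17 | 12, 13: all; 23: ∅, 1 | 1112 | 1–4, 2–4′–3 | 24 |
| 18 | 12, 13, 23: all | 1113 | 1–4, 2–4′, 3–4″ | 4 |
| 19 | 12: ∅, 3, 4; 13: ∅, 2 | 1112 | 1–4–3–2–4′ | 96 |
| 20 | 12: all; 13: ∅, 2 | 1122 | 1–4–3, 3′–2–4′ | 48 |
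| 21 | 12, 13: all | 1112 | 1–4, 2–3–4′–2 | 12 |
| 22 | 12: all; 13: ∅, 2; 23: 4, 14 | 1112 | | 24 |
| 23 | 12: 4, 34; 13: 4, 24; 23: ∅, 1 | 2112 | | 24 |

The semigaussoids without belts are restricted by three more implications, again for all orderings of $N$:
$$\{(ij|\emptyset),(ij|k),(ij|l),(kl|\emptyset)\}\subseteq\mathcal L\ \Rightarrow\ (ij|kl)\in\mathcal L,\tag{7}$$
$$\{(ij|\emptyset),(ij|k),(kl|i),(kl|j)\}\subseteq\mathcal L\ \Rightarrow\ (kl|\emptyset)\in\mathcal L,\tag{8}$$
$$\{(ij|\emptyset),(ij|k),(ik|l),(kl|j)\}\subseteq\mathcal L\ \Rightarrow\ (ik|\emptyset)\in\mathcal L.\tag{9}$$

**Lemma 4.** Let a semigaussoid $\mathcal L$ contain a twin but no belt. If all its swaps satisfy (7)–(9), then $\mathcal L$ is equivalent to one of $\mathcal M_1$–$\mathcal M_{10}$.

*Proof.* The absence of belts means that whenever $(ij|K)$ and $(ik|K')$ are in $\mathcal L$, the fourth element $l$ belongs to exactly one of $K,K'$. Assume that the twin is $\{(12|\emptyset),(12|3)\}$. Then $\mathcal L_{14}$ and $\mathcal L_{24}$ are empty, and all members of $\mathcal L_{13}$ and $\mathcal L_{23}$ contain 4. Hence one of the latter two lists is empty, say $\mathcal L_{23}$.

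Suppose $\mathcal L_{13}$ is nonempty. Swapping at 2 if necessary, $(13|4)\in\mathcal L$. Any member of $\mathcal L_{34}$ contains 2, and after a possible swap at 1 it equals 2. Then (9) would give $(13|\emptyset)\in\mathcal L$, which was excluded. Thus $\mathcal L_{34}$ is empty, and $\mathcal L$ is $\mathcal M_9$ or $\mathcal M_{10}$.

Suppose $\mathcal L_{13}$ is empty. If $\mathcal L_{34}$ is empty too, then $\mathcal L$ is equivalent to $\mathcal M_1$, $\mathcal M_2$ or $\mathcal M_3$. Otherwise, by (7) applied to the swaps, neither $\mathcal L_{12}$ nor $\mathcal L_{34}$ has exactly three members. By (8), $\mathcal L_{34}$ is neither $\{1,2\}$ nor $\{\emptyset,12\}$. So the couples with the pair 12 form a twin or are all four. Those with the pair 34 form a singleton, a twin, or are all four. Up to equivalence, this leaves $\mathcal M_4$–$\mathcal M_8$. $\square$

Over a three-element set, two couples with different pairs generate a belt, and a belt with one more couple generates everything. Hence a semigaussoid over three elements is empty, a singleton, a twin, a belt, or *full*. A semigaussoid $\mathcal L$ over $N$ induces two semigaussoids over $123$,
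$$\mathcal L'=\{(ij|K)\in\mathcal L: ijK\subseteq123\},\qquad \mathcal L''=\{(ij|K):ijK\subseteq123,\ (ij|4K)\in\mathcal L\}.$$

**Lemma 5.** A semigaussoid $\mathcal L$ that contains a belt is a gaussoid or is equivalent to one of $\mathcal M_{11}$–$\mathcal M_{23}$.

*Proof.* Assume that $\mathcal L$ contains $\mathcal B=[1;23|\emptyset]$. This belt is preserved by the swaps at subsets of $123$ and by the transposition of 2 and 3.

*Case 1: $\mathcal L_{14}$ is nonempty.* One can assume $(14|\emptyset)\in\mathcal L$. Then $\mathcal L$ contains, successively, $[1;24|\emptyset]$, $[1;34|\emptyset]$, $[1;23|4]$ and $[1;24|3]$. Thus it contains all couples with 1 in the pair. The belts $[j;1k|L]$ show that $(jk|L)\in\mathcal L$ if and only if $(jk|1L)\in\mathcal L$. So $\mathcal L$ is determined by its restriction to $234$.

Every twin $\{(ij|L),(ij|kL)\}\subseteq\mathcal L$ with $1\in ijk$ lies in a belt within $\mathcal L$. Therefore $\mathcal L$ is a gaussoid unless the restriction is a twin, which gives $\mathcal M_{11}$.

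*Case 2: $\mathcal L_{14}$ is empty, but $\mathcal L_{24}$ or $\mathcal L_{34}$ is not.* One can assume $(24|\emptyset)\in\mathcal L$. Then $\mathcal L$ contains $\mathcal P=\mathcal B\cup[2;14|\emptyset]$, which is the gaussoid $\mathcal D(G)$ of the path 1–4–3–2. If $\mathcal L_{23}$ is nonempty, Case 1 applies to the second belt. So let it be empty.

Suppose $\mathcal L_{34}$ is nonempty. The swaps at subsets of $12$ preserve $\mathcal P$, so one can assume $(34|\emptyset)\in\mathcal L$. Then $\mathcal L$ contains $[3;14|\emptyset]$, $[4;23|\emptyset]$, $[1;23|4]$ and $[4;23|1]$. Hence it is the gaussoid of the graph 1–4, 2–3.

If $\mathcal L_{34}$ is empty, only five couples can be added to $\mathcal P$. One of them is $(12|34)$. Each of $(13|4),(13|24)$ forces the other one and $(12|34)$, by the belt $[1;23|4]$. The same holds for $(24|3),(24|13)$, by the belt $[2;14|3]$. Up to reversal of the path, $\mathcal L$ is $\mathcal P$, $\mathcal M_{12}$, $\mathcal M_{13}$ or $\mathcal M_{14}$.

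*Case 3: $\mathcal L_{14}$, $\mathcal L_{24}$ and $\mathcal L_{34}$ are empty.* Now $\mathcal L$ is determined by $\mathcal L'$ and $\mathcal L''$, which are interchanged by the swap at 4.

Suppose one of them is full, say $\mathcal L'$. If $\mathcal L''$ is empty, $\mathcal L$ is the gaussoid of the star with the centre 4. If $\mathcal L''$ is a singleton, a twin, a belt or full, then $\mathcal L$ is equivalent to $\mathcal M_{15}$, $\mathcal M_{16}$, $\mathcal M_{17}$ or $\mathcal M_{18}$, respectively.

Otherwise $\mathcal L'=\mathcal B$. If $\mathcal L''$ is empty or a singleton with the pair 23, all twins of $\mathcal L$ are in $\mathcal B$, and $\mathcal L$ is a gaussoid. A singleton with another pair gives $\mathcal M_{19}$, and a twin with another pair gives $\mathcal M_{20}$. The belt $\mathcal B$ gives $\mathcal M_{21}$, and the other two belts give $\mathcal M_{22}$. The twin with the pair 23 gives the swap of $\mathcal M_{23}$ at 4. $\square$

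A semigaussoid without twins is a gaussoid. The two lemmas therefore prove the following.

**Theorem 1.** If all swaps of a semigaussoid over $N$ satisfy (7)–(9), then it is a gaussoid or is equivalent to one of $\mathcal M_1$–$\mathcal M_{23}$.

## 5. REPRESENTABILITY IN PRESCRIBED DIMENSIONS

The proofs of (2)–(6) in [6] use the commutativity of the entries. For blocks, partial canonical correlations are used instead.

**Lemma 6.** For any $d$, the $d$-representable relations satisfy (2)–(6).

*Proof.* Let $\mathcal L=\langle\!\langle A\rangle\!\rangle$ with $A$ positive definite and normalized. Denote by $\rho(ij|K)$ the operator norm of
$$R_{i,j|K}=A_{i,i|K}^{-1/2}\,A_{i,j|K}\,A_{j,j|K}^{-1/2}.$$
It vanishes exactly on $\mathcal L$. By the positive definiteness, its maximum $\theta$ over all couples is less than one. Four estimates hold:

- (a) if $(ij|kL)\in\mathcal L$ then $\rho(ij|L)\le\theta\rho(ik|L)$;
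- (b) if $(ij|L)\in\mathcal L$ then $\rho(ik|L)\le\rho(ik|jL)$;
- (a′) if $(ij|L)\in\mathcal L$ then $\rho(ij|kL)\le\theta\rho(ik|jL)$;
- (b′) if $(ij|kL)\in\mathcal L$ then $\rho(ik|jL)\le\rho(ik|L)$.

In (a), the recursion (1) gives $R_{i,j|L}=R_{i,k|L}R_{k,j|L}$. In (b), adding $j$ to $L$ keeps $A_{i,k|L}$ and $A_{i,i|L}$ unchanged and does not increase $A_{k,k|L}$.

For the other two, note that $(A^{-1})_{ij,ij|N\setminus ijK}$ is the inverse of $A_{ij,ij|K}$. The norm of the normalized off-diagonal block is invariant under invertible block diagonal congruences. Moreover, the inverse of $\begin{pmatrix}I&R\\R^T&I\end{pmatrix}$ has the normalized off-diagonal block
$$-(I-RR^T)^{-1/2}R\,(I-R^TR)^{1/2}=-R.$$
Thus $\rho(ij|K)$ for $A$ equals $\rho(ij|N\setminus ijK)$ for $A^{-1}$. Hence (a′) and (b′) are (a) and (b) applied to $A^{-1}$.

Let now $(i,j,k,l)=(1,2,3,4)$. Under the premises of (2), alternate use of (a) and (a′) gives
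$$\rho(13|2)\le\theta\rho(34|2)\le\theta^2\rho(24|3)\le\theta^3\rho(12|3)\le\theta^4\rho(13|2).$$
So $\rho(13|2)=0$, and $\rho(13|\emptyset)=0$ by (b). Under the premises of (4), the estimates (b), (a), (b′), (a) give
$$\rho(13|\emptyset)\le\rho(13|2)\le\theta\rho(34|2)\le\theta\rho(34|\emptyset)\le\theta^2\rho(13|\emptyset).$$
For (5), apply (a) with $L=\emptyset$ along the pairs $12,13,14,12$. For (6), apply it along $12,13,34,24,12$. In each case the first term of the chain must vanish.

Under the premises of (3), $A_{1,2}=0$ and $Y=A_{3,4}$ equals both $A_{3,1}A_{1,4}$ and $A_{3,2}A_{2,4}$. The operators $P=A_{3,1}A_{1,3}$ and $Q=A_{3,2}A_{2,3}$ are positive semidefinite of norm less than one, and
$$A_{3,1}A_{1,4|3}=(I-P)Y,\qquad A_{3,2}A_{2,4|3}=(I-Q)Y.$$
Since $(12|34)\in\mathcal L$,
$$-A_{1,3}A_{3,2}=A_{1,2|3}=A_{1,4|3}A_{4,4|3}^{-1}A_{4,2|3}.$$
Multiply by $A_{3,1}$ from the left and by $A_{2,3}$ from the right. This gives $-PQ=(I-P)S(I-Q)$, where $S=YA_{4,4|3}^{-1}Y^T\ge0$.

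So $-S$ is the product of the positive semidefinite operators $(I-P)^{-1}P$ and $Q(I-Q)^{-1}$. As the product is symmetric, they commute, and $-S\ge0$. Hence $S=0$ and $Y=0$. $\square$

The dimensions enter through the last three implications:
$$d_k=1,\ \{(ij|\emptyset),(ij|k)\}\subseteq\mathcal L\ \Rightarrow\ (ik|\emptyset)\in\mathcal L\ \vee\ (jk|\emptyset)\in\mathcal L,\tag{10}$$
$$d_l=1,\ \{(ij|\emptyset),(ij|k),(ik|l),(ik|jl)\}\subseteq\mathcal L\ \Rightarrow\ (hl|\emptyset)\in\mathcal L\text{ for some }h\in ijk,\tag{11}$$
$$d_l\le2,\ \{(ij|\emptyset),(ik|\emptyset),(jk|\emptyset),(ij|l),(ik|l),(jk|l)\}\subseteq\mathcal L\ \Rightarrow\ (hl|\emptyset)\in\mathcal L\text{ for some }h\in ijk.\tag{12}$$
The first one is the familiar weak transitivity at a scalar variable.

**Lemma 7.** All swaps of a $d$-representable relation satisfy (7)–(12).

*Proof.* By Lemma 1, it suffices to consider $\langle\!\langle A\rangle\!\rangle$ for a normalized $Z$-definite $A$. Let $(i,j,k,l)=(1,2,3,4)$.

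In (7), $A_{3,4}=0$ implies $A_{1,2|34}=A_{1,2|3}+A_{1,2|4}-A_{1,2}=0$.

In (8)–(11), the first two premises give $A_{1,2}=0$ and $A_{1,3}A_{3,2}=0$. In (8), the other two give
$$A_{4,3}A_{3,4}=\sigma_1\sigma_2A_{4,1}A_{1,3}A_{3,2}A_{2,4}=0,$$
so $A_{3,4}=0$. In (9) they give
$$A_{1,3}A_{3,1}=\sigma_2\sigma_4A_{1,4}A_{4,2}A_{2,3}A_{3,1}=0,$$
so $A_{1,3}=0$. In (10), $A_{1,3}A_{3,2}$ is the product of a column and a row, so one of the factors vanishes.

In (11), suppose the columns $u=A_{1,4}$, $v=A_{2,4}$ and $w=A_{3,4}$ are nonzero. The premise $(13|4)$ reads $A_{1,3}=\sigma_4uw^T$, whence $A_{2,3}w=0$. By $(13|4)$, $(13|24)$ and (1),
$$0=A_{1,2|4}A_{2,2|4}^{-1}A_{2,3|4}=-\sigma_4\,uv^T(\sigma_2I-\sigma_4vv^T)^{-1}(A_{2,3}-\sigma_4vw^T).$$
Since $v$ is an eigenvector of the inverted operator, $v^T(A_{2,3}-\sigma_4vw^T)=0$. Multiplying by $w$ gives $\|v\|^2\|w\|^2=0$, a contradiction.

In (12), the premises make the ranges of $A_{4,1}$, $A_{4,2}$ and $A_{4,3}$ mutually orthogonal in $H_4$. As $d_4\le2$, one of them is zero. $\square$

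**Remark 2.** For scalar Gaussian variables, the implications without disjunctions were determined in [5]. The implications (8) and (9) are also known to hold for discrete variables, see [8].

**Lemma 8.** A swap of $\mathcal M_t$, $1\le t\le 23$, is $d$-representable if and only if $d\ge d^t$.

*Proof.* Suppose a swap of $\mathcal M_t$ is $d$-representable. By Lemma 7, all swaps of $\mathcal M_t$ satisfy (10)–(12). Thus $d_k\ge2$ whenever $\mathcal M_t$ contains $(ij|L)$ and $(ij|kL)$ but neither $(ik|L)$ nor $(jk|L)$. Such couples $(ij|L)$ are:

- for $k=1$: $(34|\emptyset)$ if $t=6,7,8$, and $(23|\emptyset)$ if $t=23$;
- for $k=2$: $(34|\emptyset)$ if $t=8$, and $(13|4)$ if $t=10$;
- for $k=3$: $(12|\emptyset)$ if $t\le10$, $(12|4)$ if $t=12,16,20$, and $(24|\emptyset)$ if $t=14$;
- for $k=4$: $(12|\emptyset)$ if $t=2,3,5,7,8$ or $15\le t\le22$, $(23|\emptyset)$ if $t=11$, $(12|3)$ if $t=12$, and $(13|\emptyset)$ if $t=13,14$.

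Further, (11) gives $d_4\ge2$ for $t=10$, and also for $t=23$ with $(i,j,k,l)=(2,3,1,4)$. Finally, (12) gives $d_4\ge3$ for $t=18$. Altogether, $d\ge d^t$.

For the converse it suffices to take $d=d^t$. Lemma 3 covers all $t$ except $9,10,22,23$. For these four, fix $Z$ and put
$$A_{i,i}=\sigma_iI\quad(i\in N),\qquad A_{i,4}=\varepsilon U_i,\quad A_{i,j}=\sigma_4\varepsilon^2W_{ij}\quad(i\ne j\text{ in }123).$$
The blocks are given in Table 2, where $W_{ji}=W_{ij}^T$ and $E_{ab}$ are the $2\times2$ matrix units. Then $A_{i,j|4}=\sigma_4\varepsilon^2X_{ij}$ with $X_{ij}=W_{ij}-U_iU_j^T$.

**Table 2.**

| $t$ | $U_1;\ U_2;\ U_3$ | $W_{12};\ W_{13};\ W_{23}$ | $X_{12};\ X_{13};\ X_{23}$ |
|---|---|---|---|
| 9 | $1;\ 1;\ (1,0)^T$ | $0;\ (1,0);\ (0,1)$ | $-1;\ 0;\ (-1,1)$ |
| 10 | $(1,1);\ E_{11};\ E_{22}$ | $0;\ (0,1);\ E_{21}$ | $(-1,0);\ 0;\ E_{21}$ |
| 22 | $(1,0);\ (0,1);\ (1,1)$ | $0;\ 0;\ 1$ | $0;\ -1;\ 0$ |
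| 23 | $\mathrm{diag}(1,2);\ (2,1);\ (2,-1)$ | $(2,2)^T;\ (2,-2)^T;\ 0$ | $0;\ 0;\ -3$ |

For small $\varepsilon>0$, the matrix $A$ is $Z$-definite and $A_{i,4|K}=\varepsilon U_i+O(\varepsilon^2)\ne0$. So the semigaussoid $\mathcal L=\langle\!\langle A\rangle\!\rangle$ is determined by $\mathcal L'$ and $\mathcal L''$.

If exactly two of $W_{12},W_{13},W_{23}$ vanish, $\mathcal L'$ is the corresponding belt. If only $W_{ij}$ vanishes, $\mathcal L'$ is the twin with the pair $ij$ when $W_{ik}W_{kj}=0$, and $\{(ij|\emptyset)\}$ otherwise. This product is zero for $t=9,10,23$.

The same reasoning applies to $\mathcal L''$, with the blocks $X_{ij}$ and the product $X_{ik}A_{k,k|4}^{-1}X_{kj}$. This product is nonzero for $t=9$. It is zero for $t=10$, where $A_{2,2|4}$ is diagonal. In all four cases $\mathcal L=\mathcal M_t$, and Lemma 1 concludes the proof. $\square$

**Theorem 2.** Let $d\in\{1,2,\dots,\infty\}^4$. For a relation $\mathcal L$ over $N=\{1,2,3,4\}$, the following are equivalent.

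(i) $\mathcal L$ is $d$-representable, that is, it is the *CI* structure of four jointly regular Gaussian vectors of lengths $d_1,\dots,d_4$.

(ii) $\mathcal L$ is a semigaussoid satisfying (2)–(6), and all its swaps satisfy (7)–(12).

(iii) Either $\mathcal L$ is a gaussoid satisfying (2)–(6), or $\mathcal L=\pi(\mathcal M_t^Z)$ for some $1\le t\le23$, $Z\subseteq N$ and a permutation $\pi$ with $d_{\pi(k)}\ge d^t_k$ for all $k\in N$.

*Proof.* By Lemmas 2, 6 and 7, (i) implies (ii).

Assume (ii). If $\mathcal L$ is not a gaussoid, then $\mathcal L=\pi(\mathcal M_t^Z)$ by Theorem 1. The first part of the proof of Lemma 8 uses only (10)–(12) for the swaps, so it gives $d_{\pi(k)}\ge d^t_k$. Hence (iii) holds.

Finally, (iii) implies (i) by Proposition 1 and Lemma 8, since representability persists when $d$ increases. $\square$

**Corollary 1.** If a relation over $N$ is $d$-representable for some $d$, then there is a least such $d$, and its entries are at most three. If $s$ entries of $d$ are at least two and $r$ entries are at least three, the number of $d$-representable relations is
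$$629+120\,s+43\binom s2+12\binom s3+3\binom s4+r .$$
In particular, it is 1418 for $d=(2,2,2,2)$ and 1422 for $d\ge(3,3,3,3)$.

*Proof.* The first assertion follows from Theorem 2 and Lemma 8. By the same lemma, no relation equivalent to some $\mathcal M_t$ is among the 629 scalar ones.

The relations $\mathcal M_t$ are mutually inequivalent. Indeed, swaps preserve the numbers $|\mathcal L_{ij}|$, and the resulting edge-weighted graphs on $N$ are nonisomorphic except for $t=16,22$. These two differ in $d^t$.

The equivalence class of $\mathcal M_t$ has $m_t$ members, as follows.

- For $t\le8$, choose the first pair in six ways, or the partition into two pairs in three ways if $t=6,8$. Each singleton, twin or three-member list is then chosen in four ways.
- For $t=9,10$ and $t\ge15$, choose in four ways the element that occurs in no pair. Then choose $(\mathcal L',\mathcal L'')$ of the given kind, from six singletons, three twins, three belts and the full relation. For $t=9,10,15,\dots,23$ there are $24,6,12,6,6,1,24,12,3,6,6$ choices.
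- For $t=11$ there are $4\cdot3$ choices. For $t=12,13,14$, each of the twelve paths on $N$ carries $4,4,1$ relations.

Summing in Table 1, the least quadruple is a permutation of $1112$, $1122$, $1222$, $2222$ and $1113$ for $480$, $258$, $48$, $3$ and $4$ relations, respectively. By symmetry, these are evenly distributed among the permutations of each quadruple. This gives the formula. $\square$

**Corollary 2.** A relation over $N$ is an intersection of $\mathbf 1$-representable relations if and only if it is $d$-representable for some $d$ and is not one of the 48 relations equivalent to $\mathcal M_{15}$.

*Proof.* The blockwise direct sum of representations represents the intersection. A gaussoid containing $\mathcal M_{15}$ contains the twin $\{(12|\emptyset),(12|4)\}$, and hence $(14|\emptyset)$ or $(24|\emptyset)$. It also contains $[1;23|\emptyset]$ and $[2;13|\emptyset]$. By Case 1 in the proof of Lemma 5, it contains $(12|34)$, which is not in $\mathcal M_{15}$. So no relation equivalent to $\mathcal M_{15}$ is an intersection of gaussoids.

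It remains to write each $\mathcal M_t$, $t\ne15$, as an intersection of relations all of whose swaps are $\mathbf 1$-representable.

Let first $\mathcal M_t=\mathcal D(G)$ as in Table 1. For $t\ne15$, each couple outside $\mathcal D(G)$ is witnessed by a path that meets every class at most once. Regard this path as a graph $G_0$ with the vertex set $N$. Then $\mathcal D(G_0)$ contains $\mathcal D(G)$ and omits the couple, and Lemma 3 applies to it.

For the other four types, let $\mathcal I_a$ consist of all couples with $a$ in the pair, and let $\mathcal I_a(ij|K)=\mathcal I_a\cup\{(ij|K),(ij|aK)\}$. Then
$$\begin{aligned}
\mathcal M_9&=\mathcal I_1\cap\big([2;13|\emptyset]\cup\{(13|4)\}\big),\\
\mathcal M_{10}&=\mathcal I_1\cap\mathcal I_2(13|4)\cap\mathcal I_3(12|\emptyset),\\
\mathcal M_{22}&=\mathcal I_1(23|4)\cap\mathcal I_2(13|\emptyset),\\
\mathcal M_{23}&=\mathcal I_1(23|\emptyset)\cap\mathcal I_2(13|4)\cap\mathcal I_3(12|4).
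\end{aligned}$$
The relations on the right, and their swaps, are gaussoids containing a belt. No set of premises in (2)–(6) contains a belt, so Proposition 1 applies. $\square$

**Remark 3.** The intersections of $\mathbf 1$-representable relations form 101 isomorphism classes [5, Theorems 2.2 and 2.3]. The relations equivalent to $\mathcal M_{15}$ form four more. Thus 105 of the 157 isomorphism classes of semigaussoids found in [5] occur for jointly regular Gaussian vectors. The four new classes show that
$$\{(12|\emptyset),(13|\emptyset),(23|\emptyset),(12|4)\}\subseteq\mathcal L\ \Rightarrow\ (12|34)\in\mathcal L$$
holds for scalar variables but fails as soon as $d_4=2$. By Corollary 2, this implication and its images under equivalence account for the whole difference between the scalar and vector theories of disjunction-free implications over four elements.
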